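\documentclass[a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\W}{\mathcal W}
\renewcommand{\L}{\mathcal L}
\newcommand{\Risk}{\mathcal R}
\newcommand{\En}{\mathcal E}
\newcommand{\Pat}{\mathcal C}
\newcommand{\Dir}{\mathcal Z}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Global convergence for neural trees]{On the global convergence of gradient flow for multi-layer ReLU trees
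\\\footnotesize{Path-norm minimization, mean field scaling and small initialization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that, for any finite data set, the gradient flow of a sufficiently wide ReLU neural tree with $L\geq 2$ hidden layers converges to the global minimum of the training objective with high probability. With a path-norm penalty and independent Gaussian initial weights, it reaches the minimum of the regularized risk over the entire neural tree space $\W^L$ of E and Wojtowytsch. Without a penalty and with balanced Gaussian weights, it interpolates the data. The required width is finite and does not depend on the scale of the initialization, which may be of mean field size or arbitrarily much smaller. All layers are trained, and we use neither noise nor a convergence hypothesis.

The main tool is a stability theorem which exploits the tree structure: uniformly in the width, the predictions cannot move appreciably unless the objective decreases appreciably.
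\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A theory of a machine learning model should explain which functions the model approximates, how many samples it needs, and whether training finds the approximation. For multi-layer ReLU networks, E and Wojtowytsch \cite{EW} addressed the first two questions by unfolding a network into a \emph{neural tree}, in which every neuron feeds into a single neuron of the next layer. The unfolding preserves the function and its path-norm and leads to the neural tree spaces $\W^L$. If the target function lies in $\W^L$, a global minimizer of the path-norm regularized empirical risk generalizes at a dimension-independent rate. Whether training finds such a minimizer remained open. Indeed, trees are regarded in \cite{EW} as a tool for approximation theory which is not suited to the study of training.

Global convergence is well understood when the initialization is so large that the model stays close to its linearization \cite{JGH,ALS,COB}. In that regime the path-norm of the weights diverges with the width. Much less is known when the initial path-norm is bounded. The mean field theorems for one hidden layer \cite{CB,Woj} and for several \cite{NP} state that the limit is optimal \emph{if} the dynamics converge in a suitable sense. See \cite{PPP} for other shallow models and \cite{CCCF} for local rates. Unconditional results have been obtained by adding noise \cite{MMN}, by slowing down the features \cite{Chi}, or by training a hidden layer whose inputs are orthogonal or linearly independent \cite{BPF,CVB}. For one hidden layer, some such condition is necessary. Boursier and Flammarion \cite{BF} give three data points on which a ReLU network with small initial weights converges to a spurious stationary point, however wide it is.

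In this article, we show that no such condition is needed for trees with at least two hidden layers. Our main results hold for every finite data set.

\begin{enumerate}
\item With a path-norm penalty, the gradient flow of a wide enough tree with independent Gaussian weights converges with high probability to the exact minimum of the regularized risk over $\W^L$ (Theorem \ref{thm main}, Corollary \ref{cor tree space}). The trained tree therefore obeys an a priori error estimate with a dimension-independent rate (Corollary \ref{cor generalization}).
\item Without a penalty, the gradient flow from balanced Gaussian weights drives the mean squared error on distinct data points to zero (Theorem \ref{thm main}, Corollary \ref{cor tree space}).
\item One finite width works for all initialization scales up to the mean field scale. In mean field scaling, the time needed to reach a given accuracy is independent of the width. A single countably wide tree works for all data sets at once (Theorem \ref{thm countable}).
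\end{enumerate}

To our knowledge, these are the first unconditional global convergence theorems for the plain gradient flow of a multi-layer ReLU architecture with arbitrary data and bounded initial path-norm. Like the mean field theorems above, they are qualitative: the width depends on the data, and we do not bound it polynomially. They concern trees, and do not extend by our method to fully connected networks.

A tree is a sum of branches, each homogeneous of degree $L+1$ in its own weights. For sums of this kind, Haeffele and Vidal \cite{HV} showed that a local minimizer with a vanishing branch is global, and Ergen and Pilanci \cite{EP} gave convex reformulations. These results describe the objective, not the trajectories. On the dynamic side, it is known that small weights of homogeneity greater than two stay almost fixed for a long time and then escape abruptly \cite{GRWZ,KH}. Small branches thus form a reserve which the earlier phases of training cannot use up. The difficulty is that a branch is only guaranteed to escape if the residual stays nearly constant meanwhile. Energy dissipation alone does not prevent the residual from wandering along a level set of the objective, and {\L}ojasiewicz-type arguments give constants which depend on the width.

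We exclude such wandering by an elementary property of trees: \emph{every path contains a weight which belongs to no other path}. Together with the piecewise linearity of ReLU, it reduces the first order behavior of all branches to one finite set of directions. This yields a stability estimate which is uniform in the width (Theorem \ref{thm stability}).

Section \ref{sec flows} introduces the gradient flow and Section \ref{sec stability} proves the stability theorem. Global convergence is established in Section \ref{sec global} and related to neural tree spaces in Section \ref{sec space}. Section \ref{sec conclusion} lists open questions. Two standard results are recalled in the appendix.

\subsection{Conventions and notation}
We write $\sigma(z)=\max\{z,0\}$, identify $x\in\R^d$ with $(x,1)\in\R^{d+1}$, and denote Euclidean norms by $|\cdot|$. The number of hidden layers is $L$, and
\[
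k=L+1
\]
is the degree of homogeneity. The data $x_1,\dots,x_N\in\R^d$, the risk, the penalty parameter, the depth and the inner widths are fixed, and constants may depend on them. Constants never depend on the number $M$ of branches or on the initialization scale $s$.

\section{Gradient flows of neural trees}\label{sec flows}

\subsection{Neural trees and their branches}

A neural tree of width $M$ with inner widths $m_1,\dots,m_{L-1}\geq1$ is a function
\begin{equation}\label{eq tree}
f_\theta(x)=\sum_{i_L=1}^{M}a^L_{i_L}\,\sigma\Bigg(\sum_{i_{L-1}=1}^{m_{L-1}}a^{L-1}_{i_Li_{L-1}}\,\sigma\Bigg(\dots\sigma\Bigg(\sum_{i_0=1}^{d+1}a^0_{i_L\dots i_0}\,x_{i_0}\Bigg)\Bigg)\Bigg).
\end{equation}
The weights with $i_L=j$ form the $j$-th \emph{branch} $\theta_j$, and $\theta=(\theta_1,\dots,\theta_M)$.

The weights of a branch are indexed by the rooted tree $V$ of words $(i_{L-1},\dots,i_\ell)$, $0\le\ell\le L$, whose root is the empty word $\emptyset$. The words of length $L$ form the set $Q$ of \emph{leaves}, and the other vertices are \emph{neurons}. We write $v\prec q$ if $v$ is one of the $L$ neurons above the leaf $q$. For $u\in\R^V$, a leaf $q$ with last letter $i_0(q)$ and a neuron $v$, set
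\[
h_q(u,x)=x_{i_0(q)},\qquad z_v(u,x)=\sum_{w\text{ child of }v}u_w\,h_w(u,x),\qquad h_v(u,x)=\sigma\big(z_v(u,x)\big).
\]
The branch $u$ computes the function $u_\emptyset h_\emptyset(u,\cdot)$. Its \emph{path weights} $P(u)\in\R^Q$ are
\[
P_q(u)=A_q(u)\,u_q,\qquad\text{where}\quad A_q(u)=\prod_{v\prec q}u_v .
\]
We collect its values on the data and its path-norm in one vector
\[
\Phi(u)=\Big(u_\emptyset h_\emptyset(u,x_1),\ \dots,\ u_\emptyset h_\emptyset(u,x_N),\ \sum_{q\in Q}|P_q(u)|\Big)\in\R^{N+1}.
\]
The map $\Phi$ is locally Lipschitz and positively $k$-homogeneous. For a whole tree we write
\[
F(\theta)=\sum_{j=1}^M\Phi(\theta_j)=(y,\nu).
\]
Thus $y\in\R^N$ is the vector of \emph{predictions}, and $\nu$ is the path-norm proxy of \cite[Section 2.1]{EW}.

The \emph{imbalance} at a neuron $v$ is $\iota_v(u)=u_v^2-\sum_{w\text{ child of }v}u_w^2$. A branch is \emph{balanced} if all its imbalances vanish. In that case
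\begin{equation}\label{eq dominated}
|u_q|\le|u_v|\qquad\text{whenever }v\prec q.
\end{equation}

\begin{lemma}\label{lem rebalance}
For every $u\in\R^V$ there is a balanced $u'$ with $\Phi(u')=\Phi(u)$.
\end{lemma}

\begin{proof}
We work upwards from the leaves. Assume that all neurons strictly below $v$ are balanced, and let $\ell$ be the number of layers of weights strictly below $v$. If $u_v=0$, or if the weights of all children of $v$ vanish, set $u_v$ and all weights below it to zero. Otherwise multiply all weights strictly below $v$ by $c$ and $u_v$ by $c^{-\ell}$, with $c>0$ chosen to balance $v$. Neither operation changes $u_vh_v$, the path weights, or the balance below $v$.
\end{proof}

Let $\Risk:\R^N\to[0,\infty)$ be strictly convex and continuously differentiable, and let $\lambda\geq0$. The training objective is
\[
\L(\theta)=\En\big(F(\theta)\big),\qquad \En(y,\nu)=\Risk(y)+\lambda\nu .
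\]
We denote by $\L_{\min}$ the infimum of $\L$ over all trees with the given inner widths and \emph{any} finite number of branches. Throughout, we work in one of two settings.
\begin{itemize}
\item[(A)] $\lambda>0$, and the initial weights are arbitrary.
\item[(B)] $\lambda=0$, $\Risk(y)\to\infty$ as $|y|\to\infty$, and all initial branches are balanced.
\end{itemize}
The mean squared error is admissible in both settings, and the logistic loss is admissible in (A).

\subsection{Definition of the gradient flow}

Since $\L$ is not differentiable, the gradient flow is a differential inclusion. Its solutions need not be unique \cite[Appendix B]{EW}. We use a wide notion of solution, and our results hold for all solutions.

A \emph{pattern} $\tau$ consists of numbers $\tau_{v,n}\in\{0,1\}$ for all neurons $v$ and $1\le n\le N$, and of signs $\tau_q\in\{-1,1\}$ for all leaves $q$. It is \emph{compatible} with $u$ if
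\[
h_v(u,x_n)=\tau_{v,n}\,z_v(u,x_n)\qquad\text{and}\qquad |P_q(u)|=\tau_q\,P_q(u)
\]
for all $v,n,q$. Let $\Pat(u)\neq\emptyset$ be the set of compatible patterns. For fixed $\tau$, the set $\{u:\tau\in\Pat(u)\}$ is a closed semialgebraic cone. Define a linear map $\Phi^\tau:\R^Q\to\R^{N+1}$ by
\[
(\Phi^\tau\zeta)_n=\sum_{q\in Q}\zeta_q\,(x_n)_{i_0(q)}\prod_{v\prec q}\tau_{v,n}\quad(n\le N),\qquad (\Phi^\tau\zeta)_{N+1}=\sum_{q\in Q}\tau_q\,\zeta_q .
\]
Expanding the recursion for $h_v$ gives
\begin{equation}\label{eq linear}
\Phi(u)=\Phi^\tau P(u)\qquad\text{for all }\tau\in\Pat(u).
\end{equation}
For $r\in\R^{N+1}$, the generalized gradient of $r\cdot\Phi$ is
\[
D_r(u)=\conv\big\{\nabla_u\big(r\cdot\Phi^\tau P(u)\big):\tau\in\Pat(u)\big\}.
\]
This is a conservative field in the sense of Bolte and Pauwels \cite{BP}.

\begin{definition}\label{def flow}
A \emph{gradient flow} is a locally absolutely continuous curve $\theta:[0,\infty)\to(\R^V)^M$ such that, for almost all $t$ and all $j$,
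\[
\dot\theta_j(t)\in D_{r(t)}\big(\theta_j(t)\big),\qquad\text{where}\quad r(t)=-\nabla\En\big(F(\theta(t))\big)=\big(-\nabla\Risk(y(t)),\,-\lambda\big).
\]
We call $r(t)$ the \emph{residual} and abbreviate $\L(t)=\L(\theta(t))$.
\end{definition}

Near any point, $\L$ is a continuous selection of the $C^1$-functions given by compatible patterns. The definition therefore includes all Clarke subgradient flows of $\L$. Since $\Phi^\tau$ is affine in each entry of $\tau$, it also includes back-propagation with any convention $\sigma'(0)\in[0,1]$.

\subsection{Properties}

\begin{lemma}\label{lem field}
There is a constant $C_0$ such that the following hold.
\begin{enumerate}
\item The map $(r,u)\mapsto D_r(u)$ has a closed graph, and $D_r(cu)=c^{k-1}D_r(u)$ for $c>0$.
\item We have $|\Phi(u)|\le C_0|u|^k$. For every $g\in D_r(u)$ and every $r'$ there is $g'\in D_{r'}(u)$ with $|g-g'|\le C_0|r-r'|\,|u|^{k-1}$. In particular $|g|\le C_0|r|\,|u|^{k-1}$.
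\item If $g\in D_r(u)$, then $g\cdot u=k\,r\cdot\Phi(u)$, and $g_vu_v=\sum_{w\text{ child of }v}g_wu_w$ for every neuron $v$.
\item Let $u(t)$ be locally absolutely continuous. For almost all $t$,
\[
\tfrac{d}{dt}\Phi(u)=\Phi^\tau\tfrac{d}{dt}P(u)\quad\text{for all }\tau\in\Pat(u),\qquad r\cdot\tfrac d{dt}\Phi(u)=g\cdot\dot u\quad\text{for all $r$ and }g\in D_r(u).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
There are finitely many patterns, $\Pat(u')\subseteq\Pat(u)$ for $u'$ near $u$, and each $P_q$ is a monomial of degree $k$. This gives the first two claims. The third follows from \eqref{eq linear} and the fact that $u_v\,\partial_{u_v}P_q$ equals $P_q$ if $v$ lies on the path to $q$, and vanishes otherwise.

For the last claim, fix $\tau$. The function $\Phi(u(t))-\Phi^\tau P(u(t))$ is locally absolutely continuous and vanishes on $\{t:\tau\in\Pat(u(t))\}$. Its derivative thus vanishes almost everywhere on this set. This is the first identity, and the second follows by taking convex combinations.
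\end{proof}

The conservation law in the next lemma is known for ReLU networks in general \cite{DHL}.

\begin{lemma}\label{lem apriori}
A gradient flow exists for every initial condition. Every gradient flow satisfies
\begin{equation}\label{eq identities}
\tfrac d{dt}\L=-\sum_j|\dot\theta_j|^2,\qquad \tfrac d{dt}\sum_j|\theta_j|^2=2k\,r\cdot F(\theta),\qquad \tfrac d{dt}\,\iota_v(\theta_j)=0
\end{equation}
almost everywhere. For every $B>0$ there is $B'>0$ such that $\sum_j|\theta_j(0)|^k\le B$ implies
\begin{equation}\label{eq bounds}
\L(t)\le B',\qquad |y(t)|\le B',\qquad\text{and in setting {\rm(A)}}\quad \sum_j|\theta_j(t)|^k\le B'
\end{equation}
for all $t\geq0$.
\end{lemma}

\begin{proof}
The identities follow from the last two parts of Lemma \ref{lem field}. Local solutions exist by Theorem \ref{thm inclusions}. They extend to all times since the first identity gives $|\theta(t)-\theta(0)|^2\le t\,\L(0)$.

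As $|F(\theta(0))|\le C_0B$, the value $\L(0)\geq\L(t)$ is bounded in terms of $B$. In setting (B), this bounds $y(t)$. In setting (A), it bounds $\nu(t)\le\L(0)/\lambda$. The function
\[
u\mapsto\sum_q|P_q(u)|+\sum_v|\iota_v(u)|^{k/2}
\]
is continuous and positively $k$-homogeneous. It vanishes only at $u=0$, because a non-zero balanced branch contains a path of non-zero weights. It is therefore comparable to $|u|^k$. Since the imbalances are conserved, $\sum_j|\theta_j(t)|^k\le C(\nu(t)+B)$. This also bounds $y(t)$.
\end{proof}

\section{Stability of the predictions}\label{sec stability}

The results of this section hold for all $L\geq1$.

\subsection{A finite set of directions}

For a non-empty set $\Pat$ of patterns, let
\[
X_\Pat=\{\zeta\in\R^Q:\Phi^\tau\zeta=\Phi^{\tau'}\zeta\text{ for all }\tau,\tau'\in\Pat\},
\]
and write $\Phi^\Pat\zeta$ for the common value. By \eqref{eq linear} and Lemma \ref{lem field}(4),
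\begin{equation}\label{eq tangent}
P(u)\in X_{\Pat(u)},\qquad\text{and}\qquad \tfrac d{dt}P(u(t))\in X_{\Pat(u(t))}\quad\text{for almost all }t
\end{equation}
along any locally absolutely continuous curve.

We call $I\subseteq Q$ a \emph{coordinate system} for $X_\Pat$ if the restriction map $X_\Pat\to\R^I$ is bijective. In that case let $\zeta^{I,i}\in X_\Pat$, $i\in I$, be the preimages of the standard basis vectors. Define
\[
\Dir=\big\{\Phi^\Pat\zeta^{I,i}\;:\;\Pat\neq\emptyset,\ I\text{ a coordinate system for }X_\Pat,\ i\in I\big\}\subset\R^{N+1}.
\]
This set is finite and depends only on the data and the shape of a single branch.

The numbers $A_q(u)$ can be of very different sizes. We deal with this by choosing coordinates of maximal weighted volume, a device related to the uniform bounds on diagonally scaled projections of Stewart \cite{Ste} and Todd \cite{Tod}.

\begin{lemma}\label{lem directions}
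For every $u\in\R^V$ there are a set $I\subseteq\{q:A_q(u)\ne0\}$ and vectors $Z_i\in\Dir$, $i\in I$, such that
\begin{align}
\Phi^{\Pat(u)}\zeta&=\sum_{i\in I}\zeta_i\,Z_i&&\text{for all }\zeta\in X_{\Pat(u)},\label{eq expansion}\\
|A_i(u)|\,|r\cdot Z_i|&\le|Q|^{1/2}\,|g|&&\text{for all }i\in I,\ r\in\R^{N+1},\ g\in D_r(u).\label{eq key}
\end{align}
\end{lemma}

\begin{proof}
Write $X=X_{\Pat(u)}$ and $A_q=A_q(u)$. If $X=\{0\}$, take $I=\emptyset$. Otherwise let the columns of the matrix $Y$ be a basis of $X$. For $|I|=\dim X$, let $Y_I$ be the submatrix with rows in $I$. The coordinate systems are the sets with $\det Y_I\neq0$.

If $P_q(u)=0$, changing the sign of $\tau_q$ preserves compatibility, so $\zeta_q=0$ for all $\zeta\in X$. Hence coordinate systems only contain leaves with $A_q\ne0$. Choose one which maximizes
\[
|\det Y_I|\,\Big/\,\prod_{i\in I}|A_i|,
\]
and set $Z_i=\Phi^{\Pat(u)}\zeta^{I,i}$. Then \eqref{eq expansion} holds. We claim that
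\begin{equation}\label{eq cramer}
|A_i|\,|\zeta^{I,i}_q|\le|A_q|\qquad\text{for all }i\in I,\ q\in Q.
\end{equation}
This is clear for $q\in I$. For $q\notin I$, let $I'$ arise from $I$ by replacing $i$ with $q$. By Cramer's rule, $|\zeta^{I,i}_q|=|\det Y_{I'}|/|\det Y_I|$. If this is not zero, then $I'$ is a coordinate system, and the ratio is at most $|A_q|/|A_i|$ by maximality.

Now let $g\in D_r(u)$. Then $g=\sum_qG_q\nabla P_q(u)$, where $G\in\R^Q$ is a convex combination of the vectors $(\Phi^\tau)^Tr$ with $\tau\in\Pat(u)$. Since all these $\Phi^\tau$ agree on $X$, we have $r\cdot Z_i=G\cdot\zeta^{I,i}$. At this point we use the tree structure. The leaf weight $u_q$ occurs in no path weight other than $P_q$, so $g_q=A_qG_q$. By \eqref{eq cramer},
\[
|A_i|\,|r\cdot Z_i|\le\sum_{q\in Q}|A_qG_q|=\sum_{q\in Q}|g_q|\le|Q|^{1/2}|g|.\qedhere
\]
\end{proof}

For $r_*\in\R^{N+1}$, set
\[
U(r_*)=\big\{r:\ |r_*\cdot Z|\le2\,|r\cdot Z|\ \text{ for all }Z\in\Dir\big\}.
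\]
Because $\Dir$ is finite, $U(r_*)$ is a neighborhood of $r_*$. On this neighborhood, the gradient for the residual $r$ controls the correlation with $r_*$, \emph{without an error term in $r-r_*$}.

\begin{corollary}\label{cor gradient}
Let $\dot u\in D_{r(t)}(u)$ with $r(t)\in U(r_*)$. Then, for almost all $t$,
\begin{equation}\label{eq value}
|r_*\cdot\Phi(u)|\le2\,|Q|\,|u|\,|\dot u| .
\end{equation}
If $u(t)$ is balanced for all $t$, then also
\begin{equation}\label{eq derivative}
\big|\tfrac d{dt}\,r_*\cdot\Phi(u)\big|\le2k\,|Q|^{3/2}\,|\dot u|^2 .
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{eq key}, we have $|A_i|\,|r_*\cdot Z_i|\le2|Q|^{1/2}|\dot u|$ for $i\in I$. By \eqref{eq tangent} and \eqref{eq expansion},
\[
\Phi(u)=\sum_{i\in I}u_iA_i\,Z_i,\qquad \tfrac d{dt}\Phi(u)=\sum_{i\in I}\dot P_i\,Z_i .
\]
The first identity gives \eqref{eq value}. If $u$ is balanced, \eqref{eq dominated} shows that
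\[
|\dot P_i|=|A_i|\,\Big|\dot u_i+\sum_{v\prec i}\frac{u_i}{u_v}\,\dot u_v\Big|\le k\,|A_i|\,|\dot u|,
\]
and the second identity gives \eqref{eq derivative}.
\end{proof}

\subsection{The stability theorem}

\begin{theorem}[Stability]\label{thm stability}
For all $B,\delta>0$ there is $\eta>0$, independent of $M$, with the following property. For every gradient flow with $\sum_j|\theta_j(0)|^k\le B$ and all times $t'\le t''$,
\[
\L(t')-\L(t'')\le\eta\qquad\Longrightarrow\qquad |y(t)-y(t')|\le\delta\quad\text{for all }t\in[t',t''].
\]
In particular, $y(t)$ converges as $t\to\infty$.
\end{theorem}

\begin{proof}
Let $B'$ be as in \eqref{eq bounds}. Fix $y_*$ with $|y_*|\le B'$ and set $r_*=(-\nabla\Risk(y_*),-\lambda)$. Choose $0<\rho\le\delta/2$ such that $(-\nabla\Risk(y),-\lambda)\in U(r_*)$ whenever $|y-y_*|\le\rho$. Define
\[
\Delta(y)=\Risk(y)-\Risk(y_*)-\nabla\Risk(y_*)\cdot(y-y_*),\qquad b=\tfrac13\min_{|y-y_*|=\rho}\Delta(y).
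\]
By strict convexity, $b>0$. Note that
\begin{equation}\label{eq bregman}
\Delta(y(t))=\L(t)+r_*\cdot F(\theta(t))+\mathrm{const}.
\end{equation}
We claim that there is $C_*>0$ such that, if $|y-y_*|\le\rho$ throughout $[t',t]$, then
\begin{equation}\label{eq claim}
\big|r_*\cdot F(\theta(t))-r_*\cdot F(\theta(t'))\big|\le b+C_*\big(\L(t')-\L(t)\big).
\end{equation}

\textbf{Setting (B).} The branches stay balanced by \eqref{eq identities}. We sum \eqref{eq derivative} over the branches, integrate, and use $\frac d{dt}\L=-\sum_j|\dot\theta_j|^2$.

\textbf{Setting (A).} Let $\omega=b/(2B')$ and consider the locally Lipschitz function
\[
\Psi(u)=\sign\big(r_*\cdot\Phi(u)\big)\,\max\big\{|r_*\cdot\Phi(u)|-\omega|u|^k,\,0\big\}.
\]
Let $u(t)$ be one of the branches. The derivative of $\Psi(u(t))$ vanishes at almost all times at which $\Psi(u(t))=0$. At almost all other times, \eqref{eq value} gives $\omega|u|^k\le2|Q|\,|u|\,|\dot u|$, and hence
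\[
\big|\tfrac d{dt}\Psi(u)\big|\le\big(C_0|r_*|+k\omega\big)\,|u|^{k-1}|\dot u|\le C_*|\dot u|^2,\qquad C_*=\frac{2|Q|\,(C_0|r_*|+k\omega)}{\omega}.
\]
Thus $\sum_j\Psi(\theta_j)$ changes by at most $C_*(\L(t')-\L(t))$ on $[t',t]$. At each time it differs from $r_*\cdot F(\theta)$ by at most $\omega\sum_j|\theta_j|^k\le b/2$. This proves \eqref{eq claim}.

\textbf{Conclusion.} Suppose that $y(t')$ lies in the open neighborhood
\[
O(y_*)=\{y:|y-y_*|<\rho,\ \Delta(y)<b\}
\]
of $y_*$, and that $\L(t')-\L(t'')\le b/C_*$. As $\L$ is non-increasing, \eqref{eq bregman} and \eqref{eq claim} give $\Delta(y(t))<3b$ for $t\in[t',t'']$, up to and including the first time at which $|y(t)-y_*|=\rho$. By the choice of $b$, there is no such time. Hence $|y(t)-y(t')|\le2\rho\le\delta$ on $[t',t'']$.

Finitely many sets $O(y_*)$ cover the ball $\{|y|\le B'\}$. We take $\eta$ to be the smallest of the associated numbers $b/C_*$. Since $\L(t)$ converges, $y(t)$ is Cauchy.
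\end{proof}

\subsection{Limit values of the objective}

\begin{theorem}\label{thm values}
There is a finite set $\mathcal S\subset\R$, independent of $M$ and of the initial weights, such that $\lim_{t\to\infty}\L(t)\in\mathcal S$ for every gradient flow.
\end{theorem}

\begin{proof}
Let $\mathcal S$ consist of the numbers $\inf_H\En$, where $H$ runs through the linear spans of subsets of $\Dir$. Given a gradient flow, let $y_\infty$, $r_\infty$ and $\L_\infty$ be the limits of $y(t)$, $r(t)$ and $\L(t)$. Set
\[
H=\operatorname{span}\{Z\in\Dir:r_\infty\cdot Z=0\}.
\]
There is $c>0$ such that $|r(t)\cdot Z|\geq c$ for all $Z\in\Dir\setminus H$ and all large $t$.

By \eqref{eq identities}, there are times $t_l\to\infty$ at which the differential inclusion holds and $|\dot\theta(t_l)|\to0$. Expand each branch $u=\theta_j(t_l)$ as $\Phi(u)=\sum_{i\in I}P_i(u)Z_i$, using Lemma \ref{lem directions}. If $Z_i\notin H$, then $|A_i(u)|\le c^{-1}|Q|^{1/2}|\dot\theta(t_l)|$ by \eqref{eq key}. In setting (A) the weights are bounded, so $|P_i|\le C|A_i|$. In setting (B), \eqref{eq dominated} gives $|P_i|\le|A_i|^{1+1/L}$. In both cases the terms with $Z_i\notin H$ tend to zero. Hence there are points $(y_l,\nu_l)\in H$ with $|(y_l,\nu_l)-F(\theta(t_l))|\to0$.

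Since $r_\infty$ is orthogonal to $H$, we have $\En(y,\nu)=\Risk(y)-\nabla\Risk(y_\infty)\cdot y$ on $H$. By convexity, the right hand side is minimal at $y=y_\infty$. As $y_l\to y_\infty$, we conclude that $\inf_H\En=\lim_l\En(y_l,\nu_l)=\L_\infty$.
\end{proof}

\section{Global convergence}\label{sec global}

From now on we assume that $L\geq2$, so that $k\geq3$.

\subsection{Blow-up of a single branch}

A branch which is positively correlated with a nearly constant residual blows up in finite time. To show that it stays correlated, we use a regular value as a barrier, following an idea of Chizat and Bach \cite{CB}.

\begin{lemma}\label{lem blowup}
For all $r_*\in\R^{N+1}$ and $\gamma>0$ there is $0<\rho\le\gamma/(2C_0)$ with the following property. Suppose that $u:[t',t'']\to\R^V$ is absolutely continuous, that $\dot u\in D_{r(t)}(u)$ with $|r(t)-r_*|<\rho$, and that
\[
u(t')\ne0,\qquad r_*\cdot\Phi\big(u(t')/|u(t')|\big)\geq2\gamma .
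\]
Then $t''-t'\le\gamma^{-1}|u(t')|^{2-k}$.
\end{lemma}

\begin{proof}
For a unit vector $e$ and $g\in\R^V$, write $g^\perp=g-(g\cdot e)e$. The set
\[
\Sigma=\{e:\ |e|=1,\ g^\perp=0\text{ for some }g\in D_{r_*}(e)\}
\]
is semialgebraic. By Lemma \ref{lem field}(4), $r_*\cdot\Phi$ is constant along $C^1$-curves in $\Sigma$. By Theorem \ref{thm semialgebraic}, it takes only finitely many values on $\Sigma$. Choose $\gamma<\mu_1<\mu_2<2\gamma$ such that $[\mu_1,\mu_2]$ contains none of them. By compactness and the closed graph property, there is $\kappa>0$ such that
\[
|g_*^\perp|\geq\kappa\qquad\text{whenever}\quad |e|=1,\quad r_*\cdot\Phi(e)\in[\mu_1,\mu_2],\quad g_*\in D_{r_*}(e).
\]
Set $\rho=\min\{\kappa,\gamma/2\}/C_0$.

As long as $u\neq0$, let $e=u/|u|$ and $\mu=r_*\cdot\Phi(e)$. Then $\dot e=|u|^{k-2}g^\perp$ with $g=|u|^{1-k}\dot u\in D_{r(t)}(e)$. Choose $g_*\in D_{r_*}(e)$ with $|g-g_*|\le\kappa$. At almost all times at which $\mu\in[\mu_1,\mu_2]$,
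\[
\dot\mu=g_*\cdot\dot e=|u|^{k-2}\,g_*^\perp\cdot g^\perp\geq|u|^{k-2}\,|g_*^\perp|\,\big(|g_*^\perp|-\kappa\big)\geq0 .
\]
So $\mu$ cannot cross $[\mu_1,\mu_2]$ from above. It follows that $\mu>\gamma$ and $r(t)\cdot\Phi(e)\geq\gamma/2$. By Lemma \ref{lem field}(3),
\[
\tfrac d{dt}|u|^{2-k}=-k(k-2)\,r(t)\cdot\Phi(e)\le-\gamma .
\]
In particular $|u|$ increases, so $u$ never vanishes. The claim follows because $|u(t'')|^{2-k}>0$.
\end{proof}

\subsection{A deterministic criterion}

The next theorem says that training succeeds as soon as the initial tree contains finitely many prescribed branches, up to small errors and a common scale. The other branches only have to obey a bound on their total size.

\begin{theorem}\label{thm deterministic}
For all $B,\eps>0$ there are $T>0$ and a finite family $\mathcal O$ of open subsets of $\R^V$, each of which contains a balanced branch, with the following property. Let $s>0$, and suppose that
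\begin{equation}\label{eq hypothesis}
\sum_j|\theta_j(0)|^k\le B,\qquad \sum_j|\theta_j(0)|^2\le B\,s^{2-k},
\end{equation}
and that every $O\in\mathcal O$ contains one of the vectors $\theta_j(0)/s$. Then every gradient flow starting at $\theta(0)$ satisfies
\[
\L\big(Ts^{2-k}\big)\le\L_{\min}+\eps .
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: Choice of constants.} By Lemma \ref{lem apriori}, all residuals lie in the compact set $\K=\{(-\nabla\Risk(y),-\lambda):|y|\le B'\}$. Let $\bar r=\max_{r\in\K}|r|$.

Fix a finite tree $\vartheta=(\vartheta_1,\dots,\vartheta_{M_*})$ with $\L(\vartheta)<\L_{\min}+\eps/2$. By Lemma \ref{lem rebalance} and continuity, we may assume that its branches are balanced and non-zero. Set
\[
e_i=\frac{\vartheta_i}{|\vartheta_i|},\qquad \gamma=\frac{\eps}{16\sum_i|\vartheta_i|^k},\qquad \Gamma=\bar r\,|F(\vartheta)| .
\]
Choose $0<\beta\le1/4$ such that
\begin{equation}\label{eq beta}
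\bar r\,\big|\Phi(u/|u|)-\Phi(e_i)\big|\le\gamma\qquad\text{whenever }|u-e_i|\le2\beta,
\end{equation}
and then $\Lambda$ such that
\begin{equation}\label{eq Lambda}
\Lambda^2\geq\frac{4(B+\Gamma)}\eps,\qquad \Lambda\geq\frac{2^{k-1}C_0\,\bar r}\beta,\qquad \Lambda>1+\frac{2^{k-2}}\gamma .
\end{equation}
The open balls with centers $r_*\in\K$ and the radii $\rho(r_*,\gamma)$ from Lemma \ref{lem blowup} cover $\K$. This cover has a Lebesgue number, and $\nabla\Risk$ is uniformly continuous on bounded sets. By Theorem \ref{thm stability}, there is therefore $\eta>0$ such that $r(t)$ stays in a single one of these balls on every time interval on which $\L$ decreases by at most $\eta$.

Fix an integer $J\geq B'/\eta$ and set $T=\Lambda^{2J}$. Let $\mathcal O$ consist of the sets
\[
O_{l,i}=\{c_l\,u:\ |u-e_i|<\beta\},\qquad c_l=\Lambda^{-\frac{2l+1}{k-2}},\qquad 0\le l<J,\quad 1\le i\le M_* .
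\]
None of these choices depends on $M$ or $s$.

\textbf{Step 2: An interval of nearly constant residual.} Let $t_l=\Lambda^{2l}s^{2-k}$ and assume for a contradiction that $\L(t_J)>\L_{\min}+\eps$. Since $0\le\L\le B'$, there is $l<J$ with $\L(t_l)-\L(t_{l+1})\le\eta$. Thus there is $r_*\in\K$ such that
\[
|r(t)-r_*|<\rho(r_*,\gamma)\qquad\text{for all }t\in[t_l,t_{l+1}].
\]

\textbf{Step 3: A correlated direction.} By the convexity of $\En$ and \eqref{eq identities}, we have for almost all $t\le t_J$
\[
r(t)\cdot F(\vartheta)\geq\L(t)-\L(\vartheta)+r(t)\cdot F(\theta(t))\geq\frac\eps2+\frac1{2k}\,\frac d{dt}\sum_j|\theta_j|^2 .
\]
We integrate over $[0,t_{l+1}]$. On $[0,t_l]$ the left hand side is at most $\Gamma$, and $\sum_j|\theta_j(0)|^2\le Bt_l$ by \eqref{eq hypothesis}. Hence
\[
\int_{t_l}^{t_{l+1}}r(t)\cdot F(\vartheta)\,\mathrm dt\geq\frac\eps2\,t_{l+1}-(B+\Gamma)\,t_l\geq\frac\eps4\,t_{l+1}.
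\]
So $r(t)\cdot F(\vartheta)\geq\eps/4$ for some $t\in[t_l,t_{l+1}]$. As $F(\vartheta)=\sum_i|\vartheta_i|^k\Phi(e_i)$, there is an index $i$ with $r(t)\cdot\Phi(e_i)\geq4\gamma$. Since $C_0\rho\le\gamma$, we obtain
\begin{equation}\label{eq correlated}
r_*\cdot\Phi(e_i)\geq3\gamma .
\end{equation}

\textbf{Step 4: A branch which has not yet moved.} Choose $j$ with $\theta_j(0)/s\in O_{l,i}$ and set $\tilde u=\theta_j/(sc_l)$. Note that $(sc_l)^{2-k}=\Lambda t_l$. As long as $|\tilde u|\le2$, Lemma \ref{lem field}(2) and \eqref{eq Lambda} give
\[
\big|\tfrac d{dt}\tilde u\big|\le2^{k-1}C_0\,\bar r\,(sc_l)^{k-2}\le\beta/t_l .
\]
Therefore $|\tilde u(t_l)-e_i|\le2\beta$, and in particular $|\theta_j(t_l)|\geq sc_l/2$. By \eqref{eq beta} and \eqref{eq correlated}, Lemma \ref{lem blowup} applies to $\theta_j$ on $[t_l,t_{l+1}]$. It yields
\[
(\Lambda^2-1)\,t_l=t_{l+1}-t_l\le\gamma^{-1}|\theta_j(t_l)|^{2-k}\le\gamma^{-1}2^{k-2}\Lambda\,t_l .
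\]
This contradicts the last condition in \eqref{eq Lambda}.
\end{proof}

\subsection{Random initialization}

Let $u_1,u_2,\dots$ be independent random branches with the following law $\pi$.
\begin{itemize}
\item In setting (A), all weights are independent centered Gaussians with fixed positive variances.
\item In setting (B), the leaf weights are independent standard Gaussians. The other weights have independent uniform signs, and their magnitudes are determined by balance.
\end{itemize}
In both cases, every open set which contains a balanced branch has positive probability.

\begin{theorem}[Global convergence]\label{thm main}
Let $L\geq2$ and $\alpha,\eps>0$. There are constants $C,c,T>0$ such that for every $M$, the following holds with probability at least $1-C\exp(-c\,M^{2/(L+1)})$. For every scale
\[
0<s\le\alpha\,M^{-\frac1{L+1}},
\]
every gradient flow with $\theta_j(0)=s\,u_j$ for $1\le j\le M$ satisfies
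\[
\L\big(T\,s^{1-L}\big)\le\L_{\min}+\eps\qquad\text{and}\qquad\lim_{t\to\infty}\L(t)=\L_{\min}.
\]
\end{theorem}

\begin{proof}
After decreasing $\eps$, we may assume that the finite set $\mathcal S$ of Theorem \ref{thm values} does not meet $(\L_{\min},\L_{\min}+\eps]$. The second assertion then follows from the first.

The quantity $(\sum_{j\le M}|u_j|^k)^{1/k}$ is a Lipschitz function of the underlying standard Gaussians, with a constant independent of $M$. In setting (B), this uses that $|u|^2=k\sum_{q\in Q}u_q^2$ for balanced $u$. Its mean is at most $(M\,\E|u_1|^k)^{1/k}$. By Gaussian concentration, there is $C_1$ such that $\sum_j|u_j|^k\le C_1M$ with probability at least $1-\exp(-cM^{2/k})$. On this event, \eqref{eq hypothesis} holds for all admissible $s$ with $B=\alpha^k(1+C_1)$, because $|u|^2\le1+|u|^k$.

Let $T$ and $\mathcal O$ be given by Theorem \ref{thm deterministic} for $B$ and $\eps$. The probability that some $O\in\mathcal O$ contains none of $u_1,\dots,u_M$ is at most $\sum_{O\in\mathcal O}(1-\pi(O))^M$, which is exponentially small in $M$. Neither event depends on $s$, and Theorem \ref{thm deterministic} gives the first assertion.
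\end{proof}

\begin{remark}[Mean field scaling]
Replace every sum in \eqref{eq tree} by an average and draw all weights from the standard Gaussian distribution. Consider the $L^2$-gradient flow for the normalized counting measures on the index sets, as \cite[Section 5.1]{EW} does for networks. Multiplying the weights of layer $\ell$ by $M^{-1/k}$ and a suitable constant, and time by a constant multiple of $M^{1-2/k}$, turns this into the flow of Definition \ref{def flow} with $s=M^{-1/k}$. As $s^{1-L}=M^{1-2/k}$, accuracy $\eps$ is reached in setting (A) within a mean field time which is independent of $M$. In particular, the limits $M\to\infty$ and $t\to\infty$ of the objective commute.
\end{remark}

\begin{remark}[Small initialization]
Theorem \ref{thm main} allows $s\to0$ at fixed $M$. The initial function, path-norm and tangent kernel then tend to zero. Unless the zero function is optimal, some branches grow by a factor of order $1/s$ or more, so the dynamics are far from their linearization.
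\end{remark}

\begin{remark}[The role of depth]
The assumption $L\geq2$ enters through the exponent $k-2>0$, which makes small branches slow. For $L=1$, the direction of a neuron changes at a speed which is independent of its size, and all neurons can be drawn to a few directions early in training. This is the mechanism behind the counterexample in \cite{BF}.
\end{remark}

\section{Training in neural tree space}\label{sec space}

\subsection{Identification of the minimum}

Let $K\subset\R^d$ be a compact set which contains the data. The space $\W^0$ of \cite[Section 3.1]{EW} consists of the affine functions on $K$ with the $\ell^1$-norm of their coefficients. For $\ell\geq1$, the norm $\|f\|_{\W^\ell}$ is the infimum of the total variation norms of signed measures $\mu$ on the unit ball of $\W^{\ell-1}$ with $f=\int\sigma(g)\,\mu(\mathrm dg)$. By \cite[Section 3.2]{EW}, a finite tree with path-norm proxy $\nu$ satisfies $\|f_\theta\|_{\W^L}\le\nu$.

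\begin{corollary}\label{cor tree space}
The limit $\L_{\min}$ in Theorem \ref{thm main} has the following value.
\begin{enumerate}
\item In setting {\rm(A)}, if all inner widths are at least $N+1$, then
\[
\L_{\min}=\inf_{f\in\W^L}\ \Risk\big(f(x_1),\dots,f(x_N)\big)+\lambda\,\|f\|_{\W^L}.
\]
\item In setting {\rm(B)}, if the points $x_n$ are distinct, then $\L_{\min}=\min_{\R^N}\Risk$ for any inner widths. For the mean squared error, the predictions converge to the labels.
\end{enumerate}
\end{corollary}

\begin{proof}
\textbf{First claim.} The inequality `$\geq$' follows from $\|f_\theta\|_{\W^L}\le\nu$. For the converse, define compact convex subsets of $\R^N$ by
\[
S_0=\{(w^Tx_n)_{n\le N}:|w|_{\ell^1}\le1\},\qquad S_\ell=\conv\big(\sigma(S_{\ell-1})\cup-\sigma(S_{\ell-1})\big).
\]
By induction, the values on the data of any function in the unit ball of $\W^\ell$ lie in $S_\ell$. By Carath\'eodory's theorem, each point of $S_\ell$ has the form $\sum_{i=1}^{N+1}a_i\,\sigma(z_i)$ with $z_i\in S_{\ell-1}$ and $\sum_i|a_i|\le1$. Iterating, each point of $S_L$ is realized by a tree with all widths equal to $N+1$ and $\nu\le1$. Thus every $f\in\W^L$ agrees on the data with such a tree for which $\nu\le\|f\|_{\W^L}$.

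\textbf{Second claim.} A branch with one active neuron per layer can compute any function $a\,\sigma(w^Tx)$. Choose a direction along which the $x_n$ have distinct projections. Thresholds just below these projections give a triangular system, so sums of such functions attain every vector in $\R^N$.
\end{proof}

The first claim is a representer theorem; see \cite{NN} for a related result.

\subsection{Generalization error estimates}

The a priori estimate of \cite[Section 3.7]{EW} concerns a global minimizer. We can now state an estimate of this type for the output of gradient flow.

\begin{corollary}[Generalization error]\label{cor generalization}
Let $x_1,\dots,x_N$ be iid samples from a probability measure $\P$ on $K=[-1,1]^d$, let $0\ne f^*\in\W^L$, and let $\Risk(y)=\frac1N\sum_n(y_n-f^*(x_n))^2$. Consider setting {\rm(A)} with inner widths at least $N+1$. With probability at least $1-\delta$ over the sample, every gradient flow as in the conclusion of Theorem \ref{thm main} satisfies
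\[
\limsup_{t\to\infty}\|f_{\theta(t)}-f^*\|_{L^2(\P)}^2\le\lambda\,\|f^*\|_{\W^L}+9\,\|f^*\|_{\W^L}^2\Bigg(2^{L+2}\sqrt{\frac{2\log(2d+2)}N}+\sqrt{\frac{2\log(2/\delta)}N}\Bigg).
\]
\end{corollary}

\begin{proof}
Write $\nu^*=\|f^*\|_{\W^L}$. By Corollary \ref{cor tree space}, $\lim_t\L(t)\le\lambda\nu^*$. Hence $\limsup_t\Risk(y(t))\le\lambda\nu^*$, and $h=f_{\theta(t)}-f^*$ satisfies $\|h\|_{C^0(K)}\le\|h\|_{\W^L}\le3\nu^*$ for large $t$.

The Rademacher complexity of the unit ball of $\W^L$ is at most $2^L\sqrt{2\log(2d+2)/N}$ \cite[Section 3.6]{EW}. On $[-3\nu^*,3\nu^*]$, the square is $6\nu^*$-Lipschitz and bounded by $9(\nu^*)^2$. The estimate now follows from the contraction lemma and the Rademacher generalization bound \cite[Lemma 26.9, Theorem 26.5]{SSBD}.
\end{proof}

\subsection{Countably wide trees}

In Theorem \ref{thm main}, the width depends on the learning problem. An infinitely wide tree with square-summable weights removes this dependence.

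For $M=\infty$, we add to Definition \ref{def flow} the requirement that $\sum_j|\theta_j(t)|^2$ be locally bounded in $t$. Then $|\dot\theta_j|\le C|\theta_j|^{k-1}$ on bounded time intervals, so the series for $F(\theta)$ and $\sum_j|\theta_j|^2$ may be differentiated term by term. The proofs of \eqref{eq identities}, \eqref{eq bounds} and Theorems \ref{thm stability} and \ref{thm deterministic} then apply without change. By truncation, we still have $\L\geq\L_{\min}$.

\begin{theorem}\label{thm countable}
Let $L\geq2$, $s_0>0$ and $\theta_j(0)=s_0\,j^{-1}u_j$ for $j\in\mathbb N$. Almost surely, the following holds simultaneously for all finite data sets in $\R^d$ and all $\Risk$ and $\lambda$ which are admissible in the chosen setting. A gradient flow exists, and every gradient flow satisfies $\L(t)\to\L_{\min}$.
\end{theorem}

\begin{proof}
Almost surely, $\sum_j|\theta_j(0)|^2<\infty$. By the Borel--Cantelli lemma, the following also holds almost surely. For every ball of rational center and radius and of positive $\pi$-measure, and for all large $n$, there is $j\in[n,n+\sqrt n]$ such that $u_j$ lies in the ball. We work on this event, which does not depend on the learning problem.

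\textbf{Existence.} Consider gradient flows $\theta^M$ of the first $M$ branches on an interval $[0,t_*]$. By Lemma \ref{lem apriori} and its proof, their residuals and the sums $\sum_j|\theta_j^M|^2$ are bounded uniformly in $M$. Thus $|\dot\theta^M_j|\le C|\theta^M_j|$ and $|\theta^M_j(t)|\le e^{Ct_*}|\theta_j(0)|$. Along a diagonal subsequence, every branch converges locally uniformly on $[0,\infty)$, and its derivative converges weakly in $L^1_{\mathrm{loc}}$. By dominated convergence, the residuals converge locally uniformly to the residual of the limit. The limit is a gradient flow by Theorem \ref{thm inclusions}.

\textbf{Convergence.} Choose $B$ such that \eqref{eq hypothesis} holds for all $s\le1$. Given $\eps>0$, let $\mathcal O$ be as in Theorem \ref{thm deterministic}. Each $O\in\mathcal O$ contains the closure of a rational ball of positive measure. For $s=s_0/n$ we have $\theta_j(0)/s=(n/j)\,u_j$, and $n/j\to1$ uniformly for $j\in[n,n+\sqrt n]$. For large $n$, every $O\in\mathcal O$ therefore contains some $\theta_j(0)/s$. Hence $\lim_t\L(t)\le\L_{\min}+\eps$.
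\end{proof}

\section{Conclusion}\label{sec conclusion}

Neural trees were introduced in \cite{EW} because they make approximation problems more linear. We have shown that the same structure makes training tractable. The leaf weights, which no two paths share, keep the residual from wandering. The homogeneity of degree at least three keeps small branches in reserve. Together, these properties lead the gradient flow to the global minimum over $\W^L$.

Several questions remain open.
\begin{enumerate}
\item Does an analogous theorem hold for fully connected networks? Both ingredients are lost there. Paths share their first weight, which invalidates the proof of Lemma \ref{lem directions}, and a small neuron with large neighbors is no longer slow.
\item Our constants come from compactness and from the probability of drawing a very small branch in a prescribed direction. They are presumably very large. For which data is polynomial width sufficient?
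\item Is balance needed when $\lambda=0$? Our argument for setting (A) requires a bound on $\sum_j|\theta_j(t)|^k$, which we only have with a penalty.
\item The set $\Dir$ is finite because the data set is finite. We do not know whether gradient flows of the population risk converge globally as well.
\end{enumerate}

\appendix
\section{Differential inclusions and semialgebraic sets}

\begin{theorem}[{\cite[Sections 1.4 and 2.1]{AC}}]\label{thm inclusions}
Let $D$ assign to each point of $\R^a$ a non-empty compact convex subset of $\R^b$. Assume that $D$ is locally bounded and has a closed graph.
\begin{enumerate}
\item If $a=b$, the inclusion $\dot x\in D(x)$ has an absolutely continuous local solution from every initial point.
\item Let $x_n\to x$ uniformly, where $x$ is continuous on $[0,T]$, and let $g_n\to g$ weakly in $L^1(0,T;\R^b)$. If $g_n\in D(x_n)$ almost everywhere, then $g\in D(x)$ almost everywhere.
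\end{enumerate}
\end{theorem}

\begin{theorem}[{\cite[Chapter 2]{BCR}}]\label{thm semialgebraic}
Projections of semialgebraic sets are semialgebraic. A semialgebraic set has finitely many connected components. Any two points of a component are joined within it by a continuous semialgebraic path, and such a path is $C^1$ away from finitely many points.
\end{theorem}

\begin{thebibliography}{GRWZ21}

\bibitem[ALS19]{ALS} Z.~Allen-Zhu, Y.~Li and Z.~Song. A convergence theory for deep learning via over-parameterization. \emph{ICML}, 2019.

\bibitem[AC84]{AC} J.-P.~Aubin and A.~Cellina. \emph{Differential Inclusions}. Springer, 1984.

\bibitem[BCR98]{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem[BP21]{BP} J.~Bolte and E.~Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Math. Program.} 188:19--51, 2021.

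\bibitem[BF24]{BF} E.~Boursier and N.~Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791, 2024.

\bibitem[BPF22]{BPF} E.~Boursier, L.~Pillaud-Vivien and N.~Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. \emph{NeurIPS}, 2022.

\bibitem[CVB22]{CVB} Z.~Chen, E.~Vanden-Eijnden and J.~Bruna. On feature learning in neural networks with global convergence guarantees. \emph{ICLR}, 2022.

\bibitem[Chi22]{Chi} L.~Chizat. Sparse optimization on measures with over-parameterized gradient descent. \emph{Math. Program.} 194:487--532, 2022.

\bibitem[CB18]{CB} L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.

\bibitem[CCCF26]{CCCF} L.~Chizat, M.~Colombo, R.~Colombo and X.~Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.

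\bibitem[COB19]{COB} L.~Chizat, E.~Oyallon and F.~Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.

\bibitem[DHL18]{DHL} S.~Du, W.~Hu and J.~Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. \emph{NeurIPS}, 2018.

\bibitem[EW20]{EW} W.~E and S.~Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks: function representation, approximation theory and gradient descent dynamics. arXiv:2007.15623, 2020.

\bibitem[EP23]{EP} T.~Ergen and M.~Pilanci. Path regularization: a convexity and sparsity inducing regularization for parallel ReLU networks. \emph{NeurIPS}, 2023.

\bibitem[GRWZ21]{GRWZ} R.~Ge, Y.~Ren, X.~Wang and M.~Zhou. Understanding deflation process in over-parametrized tensor decomposition. \emph{NeurIPS}, 2021.

\bibitem[HV17]{HV} B.~Haeffele and R.~Vidal. Global optimality in neural network training. \emph{CVPR}, 2017.

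\bibitem[JGH18]{JGH} A.~Jacot, F.~Gabriel and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.

\bibitem[KH24]{KH} A.~Kumar and J.~Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. arXiv:2403.08121, 2024.

\bibitem[MMN18]{MMN} S.~Mei, A.~Montanari and P.-M.~Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{Proc. Natl. Acad. Sci. USA} 115:E7665--E7671, 2018.

\bibitem[NN26]{NN} J.~Nakhleh and R.~Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

\bibitem[NP23]{NP} P.-M.~Nguyen and H.~T.~Pham. A rigorous framework for the mean field limit of multilayer neural networks. \emph{Math. Stat. Learn.} 6:201--357, 2023.

\bibitem[PPP26]{PPP} R.~Petit, C.~Poon and G.~Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.

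\bibitem[SB14]{SSBD} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning: From Theory to Algorithms}. Cambridge University Press, 2014.

\bibitem[Ste89]{Ste} G.~W.~Stewart. On scaled projections and pseudoinverses. \emph{Linear Algebra Appl.} 112:189--193, 1989.

\bibitem[Tod90]{Tod} M.~J.~Todd. A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. \emph{Oper. Res.} 38:1006--1018, 1990.

\bibitem[Woj20]{Woj} S.~Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530, 2020.

\end{thebibliography}

\end{document}
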